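# Curvature induced by control bounds in spatio-temporally sparse optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise control bounds carry no curvature of their own. We show that they create curvature when they are combined with a spatio-temporal sparsity functional. For the directional sparsity functional, we determine the weak second subderivative for arbitrary measurable bounds and arbitrary subgradients, and we characterize strong twice epi-differentiability. If the bounds vanish to first order on a hypersurface, the formula of Borchard and Wachsmuth (JNSAO 5, 2024, 12604) has to be supplemented by a surface integral which is cubic in the adjoint state. This curvature can replace the Tikhonov term and leads to a characterization of quadratic growth in $L^2$ for unregularized parabolic control problems.

**MSC:** 49K27, 49K20, 49J52

## 1 Introduction

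We study second-order conditions for the problem
$$
\text{Minimize}\quad F(u)+\mu j_i(u)\qquad\text{w.r.t. } u\in U_{\rm ad}:=\{u\in L^2(\Omega_T)\mid \alpha\le u\le\beta \text{ a.e.}\}. \tag{1.1}
$$
Here, $\Omega\subset\mathbb R^d$ is open and bounded, $\Omega_T:=\Omega\times(0,T)$, $F$ is smooth and $\mu>0$. The bounds $\alpha\le\beta$ are measurable functions with values in $[-\infty,\infty]$, and
$$
j_1(u):=\|u\|_{L^1(\Omega_T)},\qquad j_2(u):=\|u\|_{L^2(0,T;L^1(\Omega))},\qquad j_3(u):=\|u\|_{L^1(\Omega;L^2(0,T))}.
$$

For constant bounds, second-order conditions were derived in [5, 6], see also [11, 13] for other state equations. Borchard and Wachsmuth [3] identified the second-order terms as weak second subderivatives of
$$
G_i:=\mu j_i+\delta_{U_{\rm ad}}.
$$
In their formulas, the bounds determine the critical cone, but they do not affect the values on this cone. This is the behavior one expects from a polyhedric set, and an extension to non-constant bounds is anticipated in [3, Section 3]. However, the sum rule [3, Lemma 2.23] is only an inequality, and the result for $j_3$ in [3, Theorem 3.21] needs a bounded subgradient. We therefore ask: *can the bounds contribute curvature to $G_i$, and if so, how much?*

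The question matters most when $F$ contains no Tikhonov term. In that case, the known sufficient conditions give quadratic growth in the state [4, 6]. The recent paper [7] does so for non-constant bounds and $\mu=0$. Growth in the control has been obtained in norms weaker than that of $L^2$, under structural assumptions on the adjoint state [8, 9, 15, 17].

Our answer has three parts.

First, the known formulas remain valid for $j_1$, and for $j_2$ at $\bar u\neq0$. In the remaining cases an additional term can appear. For instance, let $j=j_3$ and let the constraint be $|u(x,t)|\le t$. Then the second subderivative for a continuous subgradient $w$ contains the term
$$
\frac1{3\mu^2}\int_{\{x\,\mid\,\bar u(x,\cdot)=0\}}|w(x,0)|^3\,\|v(x,\cdot)\|_{L^2(0,T)}^2\,dx .
$$
Without it, the second-order necessary condition is false, even for the heat equation with smooth data (Example 4.4).

Second, we characterize strong twice epi-differentiability of $G_3$ (Theorem 3.7). It can fail for a constant subgradient and Lipschitz bounds. For constant bounds, the $L^\infty$-assumption in [3] can be weakened to $w(x,\cdot)\in L^3(0,T)$, and the exponent $3$ is sharp.

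Third, we characterize when $G_3$ alone grows quadratically in $L^2$ (Theorems 3.10 and 3.11). For bounds vanishing to first order, this gives no-gap conditions in $L^2$ without a Tikhonov term and without assumptions on the measure of level sets (Theorem 4.2). We are not aware of an earlier result of this kind for (1.1).

The main tool is a reduction to a convex function of one variable. It rests on the identity $\|f\|=\inf_{\rho>0}(\|f\|^2/\rho+\rho)/2$, which is standard in sparse optimization [2]. Related projection formulas for $j_3$ appear in [6, 12]. That infinitely many affine constraints can produce curvature is known in spaces of continuous functions as the envelope-like effect [14]. Surface integrals also occur in the bang-bang theory of [9, 17], but those are taken over level sets of the adjoint state and act on measures.

Section 2 recalls the abstract theory and develops the scalar reduction. The second subderivatives and the growth of $G_3$ are the subject of Section 3. Section 4 treats a semilinear parabolic problem.

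## 2 Second-order conditions and a scalar reduction

### 2.1 Review of the abstract theory

Let $X$ be a separable Hilbert space, let $G\colon X\to(-\infty,\infty]$ be convex and lower semicontinuous, and let $w\in\partial G(\bar u)$. We set
$$
\Delta_\tau(v):=\frac{G(\bar u+\tau v)-G(\bar u)-\tau\langle w,v\rangle}{\tau^2/2}\ge0,
$$
$$
G''(\bar u,w;v):=\inf\Big\{\liminf_{k\to\infty}\Delta_{\tau_k}(v_k)\Bigm|\tau_k\searrow0,\ v_k\rightharpoonup v\Big\}.
$$
We say that a function $Q$ is *recovered at $v$* if for every $\tau_k\searrow0$ there are $v_k\to v$ with $\limsup_k\Delta_{\tau_k}(v_k)\le Q(v)$. A diagonal argument, cf. [3, Lemma 2.8], gives the following principle.

**(D)** If $Q$ is recovered at each $v^l$, if $v^l\to v$, and if $\liminf_l Q(v^l)\le Q(v)$, then $Q$ is recovered at $v$.

The functional $G$ is *strongly twice epi-differentiable* at $\bar u$ for $w$ if $G''(\bar u,w;\cdot)$ is recovered everywhere. In other words, $\Delta_\tau$ converges in the sense of Mosco.

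Concerning $F$, we assume that there are $F'(\bar u)\in X$ and a bounded bilinear form $F''(\bar u)$ with
$$
F(\bar u+\tau_kv_k)=F(\bar u)+\tau_k\langle F'(\bar u),v_k\rangle+\tfrac12\tau_k^2F''(\bar u)v_k^2+o(\tau_k^2) \tag{2.1}
$$
whenever $\tau_k\searrow0$, $v_k\rightharpoonup v$ and $\bar u+\tau_kv_k\in\operatorname{dom}G$. We need the following special case of [3, Theorems 2.5 and 2.20].

**Theorem 2.1.** *Let $G$ be strongly twice epi-differentiable at $\bar u$ for $w:=-F'(\bar u)\in\partial G(\bar u)$. Suppose that $v\mapsto F''(\bar u)v^2-\nu\|v\|_X^2$ is sequentially weakly continuous for some $\nu\ge0$.*

1. *If $\bar u$ is a local minimizer of $F+G$, then $F''(\bar u)v^2+G''(\bar u,w;v)\ge0$ for all $v$.*
2. *The functional $F+G$ grows quadratically in a neighborhood of $\bar u$ if and only if this inequality is strict for all $v\ne0$ and, in case $\nu=0$,*
$$
\liminf_{k\to\infty}\Delta_{\tau_k}(v_k)>0\quad\text{whenever }\tau_k\searrow0,\ v_k\rightharpoonup0,\ \|v_k\|_X=1. \tag{NDC}
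$$

### 2.2 Reduction to a function of one variable

Let $S$ be a finite measure space and $H:=L^2(S)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. We fix measurable bounds $\alpha\le0\le\beta$ on $S$ and $p\in H$. Our aim is to analyze
$$
g(f):=\|f\|-(p,f)\qquad\text{on}\qquad B:=\{f\in H\mid\alpha\le f\le\beta\}.
$$
Let $b:=\beta$ on $\{p>0\}$ and $b:=-\alpha$ on $\{p\le0\}$. For $\rho>0$ we define
$$
\lambda_\rho:=\operatorname{sign}(p)\min\{|p|,b/\rho\},\qquad \lambda_0:=\chi_{\{b>0\}}\,p. \tag{2.2}
$$
The map $\rho\mapsto\lambda_\rho$ is continuous from $[0,\infty)$ to $H$, and $f_\rho:=\rho\lambda_\rho$ is the projection of $\rho p$ onto $B$. We further set
$$
\psi(\rho):=\frac\rho2\big(1-\|\lambda_0\|^2+\|\lambda_0-\lambda_\rho\|^2\big)\quad(\rho\ge0),\qquad
\omega(\rho):=\frac1{\rho^3}\int_{\{b<\rho|p|\}}b^2\quad(\rho>0).
$$

**Lemma 2.2.**

1. *The function $\psi$ is convex and continuously differentiable, with*
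$$\psi'(\rho)=\tfrac12(1-\|\lambda_\rho\|^2)=\psi'(0)+\int_0^\rho\omega(s)\,ds.$$
2. *For $\rho>0$ and all $f\in B$ with $\|f\|=\rho$, we have*
$$
g(f)\ge\psi(\rho)+\frac{\|f-f_\rho\|^2}{2\rho}. \tag{2.3}
$$
*Moreover, for all $\rho>0$,*
$$
g(f_\rho)=\psi(\rho)-\frac{(\rho-\|f_\rho\|)^2}{2\rho}. \tag{2.4}
$$
3. *If $\bar f$ minimizes $g$ on $B$ and $r:=\|\bar f\|$, then $\bar f=f_r$ and $g(\bar f)=\psi(r)=\min\psi$. If $\bar f=0$, then $\|\lambda_0\|\le1$.*

*Proof.* At each point of $S$, the function $\rho\mapsto\frac\rho2((\lambda_0-\lambda_\rho)^2-\lambda_0^2)$ has the derivative $-\lambda_\rho^2/2$, and
$$
\lambda_0^2-\lambda_\rho^2=2\int_0^\rho\chi_{\{b<s|p|\}}\,b^2s^{-3}\,ds .
$$
Fubini's theorem gives the first assertion. Next, for all $f\in H$ and $\rho>0$,
$$
g(f)+\frac{(\rho-\|f\|)^2}{2\rho}=\frac\rho2(1-\|p\|^2)+\frac{\|f-\rho p\|^2}{2\rho}.
$$
For $f=f_\rho$, the right-hand side equals $\psi(\rho)$, which is (2.4). For $f\in B$, the projection inequality $\|f-\rho p\|^2\ge\|f_\rho-\rho p\|^2+\|f-f_\rho\|^2$ gives (2.3).

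Finally, $\psi(r)\le g(\bar f)\le g(f_\rho)\le\psi(\rho)$ for all $\rho\ge0$. Taking $\rho=r$ and using (2.3), we get $\bar f=f_r$. If $r=0$, then $\psi'(0)\ge0$, that is, $\|\lambda_0\|\le1$. ∎

The case $\|\lambda_0\|=1$ is the threshold at which $0$ ceases to be a minimizer. In this case,
$$
\psi(\rho)=\tfrac12\kappa_\rho\rho^2,\qquad\text{where}\qquad \kappa_\rho:=\frac1\rho\int_{\{b>0\}}\Big(|p|-\frac b\rho\Big)_+^2 . \tag{2.5}
$$
The curvature created by the bounds will be the limit of $\kappa_\rho$ as $\rho\searrow0$.

**Lemma 2.3.** *If $\int_{\{b>0\}}|p|^3/b<\infty$, then $\kappa_\rho\to0$ as $\rho\searrow0$.*

*Proof.* We have $\kappa_\rho\le\int_{\{0<b<\rho|p|\}}p^2/\rho\le\int_{\{0<b<\rho|p|\}}|p|^3/b\to0$. ∎

In particular, no such curvature arises if $S$ is finite.

### 2.3 Bounds vanishing on a hypersurface

**Assumption 2.4.** The set $S\subset\mathbb R^n$ is open and bounded, and $-\alpha=\beta=\max\{\zeta,0\}$ with $\zeta\in C^1(\mathbb R^n)$. Moreover, $\nabla\zeta\ne0$ on $Z:=\{\zeta=0\}$, and $\{0<\zeta<\delta\}\subset S$ for some $\delta>0$.

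Then $Z$ is a compact, possibly empty, $C^1$-hypersurface contained in $\bar S$. Where necessary, we indicate the dependence on $p$ by brackets.

**Lemma 2.5.** *Under Assumption 2.4, every $p\in C(\bar S)$ satisfies*
$$
\lim_{\rho\searrow0}\kappa_\rho=\kappa[p]:=\frac13\int_Z\frac{|p|^3}{|\nabla\zeta|}\,d\mathcal H^{n-1}.
$$
*If we set $\omega[p](0):=\kappa[p]$, then $(p,\rho)\mapsto\omega[p](\rho)$ is lower semicontinuous on $C(\bar S)\times[0,\infty)$.*

*Proof.* For $\eta\in C_c(\bar S\times[0,\infty))$ we have
$$
\frac1\rho\int_{S\cap\{\zeta>0\}}\eta\Big(y,\frac{\zeta(y)}\rho\Big)dy\ \to\ \int_Z\frac1{|\nabla\zeta(y)|}\int_0^\infty\eta(y,s)\,ds\,d\mathcal H^{n-1}(y). \tag{2.6}
$$
Indeed, for small $\rho$ the integrand is supported close to $Z$. After a partition of unity, we use $\zeta$ as a coordinate, substitute $\zeta=\rho s$, and apply dominated convergence. The choice $\eta(y,s)=(|p(y)|-s)_+^2$ proves the first claim.

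Lower semicontinuity at points with $\rho>0$ follows from Fatou's lemma. Now let $p_k\to p$ uniformly and $\rho_k\to0$. Since $\kappa[\cdot]$ is continuous, we may assume $\rho_k>0$. For $\varepsilon>0$ and large $k$,
$$
\eta_\varepsilon(y,s):=s^2\min\{1,(|p(y)|-s-\varepsilon)_+/\varepsilon\}\le s^2\chi_{\{s<|p_k(y)|\}} .
$$
Hence $\liminf_k\omega[p_k](\rho_k)$ is at least the right-hand side of (2.6) for $\eta_\varepsilon$. This lower bound increases to $\kappa[p]$ as $\varepsilon\searrow0$. ∎

**Lemma 2.6.** *Let Assumption 2.4 hold, let $R>0$, and let $P\subset C(\bar S)$ be compact. Suppose that $\kappa[p]>0$ for all $p\in P$ with $\|\lambda_0[p]\|=1$. Then there is $\gamma>0$ such that*
$$
\psi[p](\rho)-\psi[p](r)\ge\gamma(\rho-r)^2\qquad\forall\rho\in[0,R]
$$
*whenever $p\in P$ and $r\in[0,R]$ minimizes $\psi[p]$.*

*Proof.* The function $(p,\rho)\mapsto|\psi[p]'(\rho)|+\omega[p](\rho)$ is lower semicontinuous on the compact set $P\times[0,R]$. Suppose that it vanishes at $(p,\rho)$. If $\rho=0$, then $\|\lambda_0\|=1$ and $\kappa[p]=0$, which is excluded. If $\rho>0$, then $\omega=0$ on $(0,\rho]$, because $s^3\omega(s)$ is nondecreasing. Thus $\psi'$ and $\psi$ vanish on $[0,\rho]$, and (2.5) leads to the same contradiction. Consequently, $|\psi'|+\omega\ge\gamma_0>0$ on $P\times[0,R]$.

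Let $I$ be the interval between $r$ and $\rho$. By convexity, $\psi'$ does not change sign on $I$, and $|\psi'|\le|\psi'(\rho)|$ there. Therefore,
$$
|\psi'(\rho)|\ge\int_I\omega\ge\gamma_0|\rho-r|-R\,|\psi'(\rho)| .
$$
Integration gives the claim with $\gamma=\gamma_0/(2+2R)$. ∎

## 3 Second subderivatives for general bounds

From now on, $X=L^2(\Omega_T)$, with norm $\|\cdot\|_2$ and inner product $\langle\cdot,\cdot\rangle$, while $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $H=L^2(0,T)$. We fix $\bar u\in U_{\rm ad}$ and $w\in\partial G_i(\bar u)$, and we write $p:=w/\mu$. The tangent cone and the critical cone are
$$
\mathcal T:=\{v\in X\mid v\ge0\text{ on }\{\bar u=\alpha\},\ v\le0\text{ on }\{\bar u=\beta\}\},\qquad C_{\bar u}:=\{v\in\mathcal T\mid\ell(v)=0\},
$$
where $\ell(v):=j_i'(\bar u;v)-\langle p,v\rangle$. The function $\ell$ is convex, continuous and nonnegative on $\mathcal T$. We have $\Delta_\tau\ge2\mu\ell/\tau$ on $\mathcal T$ and $\Delta_\tau=\infty$ outside of $\mathcal T$. By weak lower semicontinuity, $G_i''(\bar u,w;v)=\infty$ for $v\notin C_{\bar u}$. Thus, only critical directions have to be considered.

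We recall the directional derivatives from [3, Section 3]. To this end, let
$$
\Sigma(v):=\operatorname{sign}(\bar u)v+\chi_{\{\bar u=0\}}|v|,\qquad D(v):=\int_\Omega\Sigma(v)\,dx,\qquad m:=\int_\Omega|\bar u|\,dx .
$$
Further, let $r(x):=\|\bar u(x)\|$, $\Omega^+:=\{r>0\}$, $\Omega^0:=\{r=0\}$, and $e:=\bar u/r$ on $\Omega^+$. Then
$$
j_1'(\bar u;v)=\int_{\Omega_T}\Sigma(v),\qquad j_2'(\bar u;v)=\frac{(m,D(v))}{\|m\|}\quad(\bar u\ne0),
$$
$$
j_3'(\bar u;v)=\int_{\Omega^0}\|v\|\,dx+\int_{\Omega^+}(e,v)\,dx .
$$

The next lemma is a variant of the truncation used in [3, 5, 6].

**Lemma 3.1.** *Let $v\in C_{\bar u}$. If $i=2$, assume $\bar u\ne0$. If $i=3$, assume $v=0$ on $\Omega^0\times(0,T)$. Then $\chi_Ev\in C_{\bar u}$ for all measurable $E\subset\Omega_T$. Moreover, the functions*
$$
v^l:=\chi_{E_l}v,\qquad E_l:=\{|v|\le l,\ \alpha\le\bar u+v/l\le\beta,\ \bar u\,(\bar u+v/l)\ge0\},
$$
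*converge to $v$. For $0<\tau\le1/l$ they satisfy $\bar u+\tau v^l\in U_{\rm ad}$ and $|\bar u+\tau v^l|=|\bar u|+\tau\Sigma(v^l)$.*

*Proof.* The above formulas give $\ell(\chi_Ev)+\ell(v-\chi_Ev)=\ell(v)=0$, and both terms are nonnegative. Since $v\in\mathcal T$, the sets $E_l$ increase to $\Omega_T$ up to a null set. The remaining claims follow from the definition of $E_l$. ∎

Where $\bar u=0$, we have $\alpha\le0\le\beta$, so that $b$ and $\lambda_0$ are defined by (2.2). On this set, every function with the sign of $\lambda_0$ obeys the sign conditions of $\mathcal T$, and
$$
pv\le\lambda_0v\qquad\forall v\in\mathcal T. \tag{3.1}
$$

### 3.1 The functional $j_1$

**Theorem 3.2.** *We have $G_1''(\bar u,w;v)=0$ for all $v\in C_{\bar u}$, and $G_1$ is strongly twice epi-differentiable at $\bar u$ for $w$.*

*Proof.* Lemma 3.1 gives $\Delta_\tau(v^l)=0$ for $\tau\le1/l$. Now apply (D). ∎

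### 3.2 The functional $j_2$

**Theorem 3.3.**

1. *If $\bar u\ne0$, then $G_2$ is strongly twice epi-differentiable at $\bar u$ for $w$, and*
$$G_2''(\bar u,w;v)=\frac\mu{j_2(\bar u)}\big(\|D(v)\|^2-j_2'(\bar u;v)^2\big)\qquad\forall v\in C_{\bar u}.$$
2. *If $\bar u=0$, then there is $\kappa\in[0,\infty]$ such that $G_2''(0,w;v)=\mu\kappa\,j_2(v)^2$ for all $v\in C_0\setminus\{0\}$.*

*Proof.* *Part 1.* Let $\tau_k\searrow0$ and $v_k\rightharpoonup v\in C_{\bar u}$ with $\Delta_{\tau_k}(v_k)$ bounded. The functions $D_k:=\tau_k^{-1}\int_\Omega(|\bar u+\tau_kv_k|-|\bar u|)\,dx$ are bounded in $H$ and satisfy $D_k\ge D(v_k)$. Along a subsequence, $D_k\rightharpoonup D_\infty$, and convexity of $D$ gives $D_\infty\ge D(v)$. Let $\hat m:=m/\|m\|$. A Taylor expansion of $j_2(\bar u+\tau_kv_k)=\|m+\tau_kD_k\|$ yields
$$
\frac{\Delta_{\tau_k}(v_k)}\mu=\frac2{\tau_k}\big[(\hat m,D_k)-\langle p,v_k\rangle\big]+\frac{\|D_k\|^2-(\hat m,D_k)^2}{\|m\|}+o(1).
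$$
The bracket is at least $\ell(v_k)\ge0$, and hence it tends to zero. Thus $(\hat m,D_\infty)=\langle p,v\rangle=(\hat m,D(v))$, so that $D_\infty=D(v)$ on $\{m>0\}$. On $\{m=0\}$ we have $D_\infty\ge D(v)\ge0$. This shows $\liminf_k\|D_k\|\ge\|D(v)\|$ and proves the lower bound.

For $v_k\equiv v^l$ from Lemma 3.1, we eventually have $D_k=D(v^l)$, and the bracket vanishes. Principle (D) completes this part.

*Part 2.* By homogeneity, it suffices to show $G_2''(0,w;\tilde v)\le G_2''(0,w;v)$ for all $v,\tilde v\in C_0$ with $j_2(v)=j_2(\tilde v)=1$.

Let $\theta(t):=\|\lambda_0(\cdot,t)\|_{L^\infty(\Omega)}$. Testing $\ell\ge0$ with $\operatorname{sign}(\lambda_0)|z|$ shows $\lambda_0\in\partial j_2(0)$, which means $\|\theta\|\le1$, see [6, Proposition 3.4]. By (3.1) and the equality case of the Cauchy–Schwarz inequality,
$$
\|\theta\|=1,\qquad\|v(\cdot,t)\|_{L^1(\Omega)}=\theta(t),\qquad pv=\theta|v|,
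$$
and the same holds for $\tilde v$. For $z\in\mathcal T$, we define
$$
\Phi(z)(t):=\big(\|z(\cdot,t)\|_{L^1(\Omega)}-\theta(t)\big)^2+2\int_\Omega(\theta|z|-pz)\,dx\ge0 .
$$
Then $\int_0^T\Phi(z)\,dt=2\ell(z)+(j_2(z)-1)^2$. Hence, for $\tau z\in U_{\rm ad}$,
$$
\Delta_\tau(z)\le\frac\mu\tau\int_0^T\Phi(z)\,dt,\qquad\text{with equality if }j_2(z)=1. \tag{3.2}
$$

Let $\tau_k\searrow0$ and $v_k\rightharpoonup v$ with $\Delta_{\tau_k}(v_k)$ bounded. Then $\ell(v_k)\to0$ and thus $j_2(v_k)\to1$. Since $\Delta_{s\tau}(z/s)=\Delta_\tau(z)/s^2$, we may assume $j_2(v_k)=1$. We set
$$
A_k:=\{\alpha\le2\tau_k\tilde v\le\beta\},\qquad\theta_k:=\int_\Omega\chi_{A_k}|\tilde v|\,dx,\qquad I_k:=\{t\mid2\theta_k(t)\ge\theta(t)\}.
$$
Then $\theta_k\to\theta$ and $\chi_{I_k}\to1$ a.e. Define $\tilde v_k:=(\theta/\theta_k)\chi_{A_k}\tilde v$ for $t\in I_k$, with $0/0:=1$, and $\tilde v_k:=v_k$ for $t\notin I_k$. The first piece converges strongly to $\tilde v$. The second piece is bounded and the measure of its support tends to zero. Hence $\tilde v_k\rightharpoonup\tilde v$. Moreover, $\tau_k\tilde v_k\in U_{\rm ad}$, and $\Phi(\tilde v_k)=0$ on $I_k$. Now (3.2) gives $\Delta_{\tau_k}(\tilde v_k)\le\Delta_{\tau_k}(v_k)$. ∎

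**Example 3.4.** Let $\Omega=(0,1)$, $T=1$, $\bar u=0$, $p\equiv1$ and $-\alpha=\beta=t$. Then $v\equiv1$ is critical. Every $z$ with $\tau z\in U_{\rm ad}$ satisfies $\Phi(z)(t)\ge(1-t/\tau)_+^2$, with equality for $z=\min\{1,t/\tau\}$. By (3.2) and the above normalization, $\kappa=1/3$.

In contrast, suppose that the bounds are constant and $w$ is bounded. Let $z_\tau$ be the truncation of a normalized $v\in C_0$ to $[\alpha/\tau,\beta/\tau]$. It differs from $v$ only where $|v|>b_0/\tau$, with a constant $b_0>0$. Thus,
$$
\int_0^T\Phi(z_\tau)\,dt=j_2(v-z_\tau)^2\le\frac{\tau\|p\|_{L^\infty}}{b_0}\int_{\{|v|>b_0/\tau\}}v^2=o(\tau),
$$
and $\kappa=0$. This covers the situation of [3, Example 3.14].

### 3.3 The functional $j_3$

We write $B_x$, $g_x$, $\psi_x$, $\lambda_\rho(x)$ and $\kappa_\rho(x)$ for the objects of Section 2.2 associated with $\alpha(x,\cdot)$, $\beta(x,\cdot)$ and $p(x,\cdot)$. The last three are defined whenever $0\in B_x$, in particular on $\Omega^0$. By localization in $x$ and separability of $H$, the inclusion $w\in\partial G_3(\bar u)$ means that $\bar u(x)$ minimizes $g_x$ on $B_x$ for a.a. $x$. Thus $\hat g_x:=g_x-g_x(\bar u(x))$ is nonnegative on $B_x$, and
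$$
\Delta_\tau(v)=\frac{2\mu}{\tau^2}\int_\Omega\hat g_x(\bar u(x)+\tau v(x))\,dx\qquad\text{if }\bar u+\tau v\in U_{\rm ad}. \tag{3.3}
$$
By Lemma 2.2, $\|\lambda_0(x)\|\le1$ on $\Omega^0$. We introduce the threshold set
$$
\Omega^*:=\{x\in\Omega^0\mid\|\lambda_0(x)\|=1\}.
$$

**Lemma 3.5.** *A function $v\in X$ is critical if and only if $\chi_{\Omega^+}v\in C_{\bar u}$, $v=0$ on $\Omega^0\setminus\Omega^*$, and $v(x)=\|v(x)\|\lambda_0(x)$ on $\Omega^*$.*

*Proof.* For $v\in\mathcal T$, the value $\ell(v)$ is the sum of $\ell(\chi_{\Omega^+}v)\ge0$ and $\int_{\Omega^0}(\|v\|-(p,v))\,dx$. By (3.1), $(p,v)\le(\lambda_0,v)\le\|v\|$ on $\Omega^0$. Equality holds throughout precisely in the stated cases. ∎

The second-order term known from [3, 6] is
$$
q(v):=\int_{\Omega^+}\frac{\|v\|^2-(e,v)^2}{r}\,dx\in[0,\infty].
$$
To describe the new term, let $h_\tau(x,s):=2\psi_x(\tau s)/\tau^2$ for $x\in\Omega^*$ and $s\ge0$. This function is nondecreasing in $s$ and equals $s^2\kappa_{\tau s}(x)$ for $s>0$. For $0\le c\in L^2(\Omega^*)$, we set
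$$
K(c):=\inf\Big\{\liminf_{k\to\infty}\int_{\Omega^*}h_{\tau_k}(x,c_k(x))\,dx\Bigm|\tau_k\searrow0,\ 0\le c_k\rightharpoonup c\text{ in }L^2(\Omega^*)\Big\}.
$$

**Theorem 3.6.** *For $v\in C_{\bar u}$ and $c(x):=\|v(x)\|$, we have*
$$G_3''(\bar u,w;v)=\mu q(v)+\mu K(c).$$

*Proof.* *Step 1: Lower bound.* Let $\tau_k\searrow0$ and $v_k\rightharpoonup v$ with $\Delta_{\tau_k}(v_k)$ bounded. By (3.3), we can treat $\Omega^+$ and $\Omega^*$ separately.

On $\Omega^+$, we use $\ell(\chi_{\Omega^+}v_k)\ge0$ and the inequality $2\|f\|(\|f\|-(e,f))\ge\|f\|^2-(e,f)^2$ for $f=\bar u+\tau_kv_k$. For every $\varepsilon>0$, this gives
$$
\Delta_{\tau_k}(\chi_{\Omega^+}v_k)\ge\mu\int_{\Omega^+}\frac{\|v_k-(e,v_k)e\|^2}{r+\varepsilon+\tau_k\|v_k\|}\,dx .
$$
The factors $(r+\varepsilon+\tau_k\|v_k\|)^{-1/2}$ are uniformly bounded and converge in measure to $(r+\varepsilon)^{-1/2}$. By weak lower semicontinuity and $\varepsilon\searrow0$, the limit inferior is at least $\mu q(v)$, cf. [3, Lemma 3.17].

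On $\Omega^*$, let $c_k(x):=\|v_k(x)\|$. By (3.1) and (3.3), the nonnegative function $c_k-(\lambda_0,v_k)$ has an integral of order $O(\tau_k)$. It is also bounded in $L^2(\Omega^*)$. Hence $c_k\rightharpoonup(\lambda_0,v)=c$. Finally, (2.3) gives
$$\Delta_{\tau_k}(\chi_{\Omega^*}v_k)\ge\mu\int_{\Omega^*}h_{\tau_k}(x,c_k)\,dx.$$

*Step 2: Recovery on $\Omega^+$.* For $n\in\mathbb N$, let $z:=\chi_{\{r\ge1/n\}}v$, and let $z^l$ be its approximation from Lemma 3.1. The function $z^l$ is bounded and critical, and it vanishes where $r<1/n$. A Taylor expansion of the norm, uniform in $x$, therefore gives $\Delta_\tau(z^l)\to\mu q(z^l)$. Moreover, $q(z^l)\to q(z)\le q(v)$. Two applications of (D) show that $\mu q$ is recovered at $\chi_{\Omega^+}v$. By (3.3), the recovery sequences can be taken to vanish on $\Omega^0$.

*Step 3: Recovery on $\Omega^*$.* Given $\tau_k\searrow0$ and $0\le c_k\rightharpoonup c$, we define
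$$
v_k(x):=c_k(x)\,\lambda_{\tau_kc_k(x)}(x)\qquad\text{for }x\in\Omega^*,
$$
and $v_k:=0$ elsewhere. Then $\tau_kv_k(x)\in B_x$ on $\Omega^*$, and (2.4) yields
$$\Delta_{\tau_k}(v_k)\le\mu\int_{\Omega^*}h_{\tau_k}(x,c_k)\,dx.$$
The functions $\varepsilon_k:=\|\lambda_{\tau_kc_k}-\lambda_0\|\le1$ tend to zero in measure, because $\tau_kc_k$ does. Hence $\|v_k-c_k\lambda_0\|=c_k\varepsilon_k$ tends to zero in $L^1(\Omega^*)$ and is bounded in $L^2(\Omega^*)$. By Lemma 3.5, $v_k\rightharpoonup\chi_{\Omega^0}v$. If $c_k\to c$ strongly, then $v_k$ converges strongly as well.

Adding the sequences from Steps 2 and 3 proves the upper bound. ∎

We come to the main result of this subsection. Convergence in measure of $[0,\infty]$-valued functions refers to the metric $|\arctan s-\arctan s'|$, and we use $\infty\cdot0:=0$.

**Theorem 3.7.** *The following assertions are equivalent.*

1. *$G_3$ is strongly twice epi-differentiable at $\bar u$ for $w$.*
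2. *The proximal map of $G_3$ is directionally differentiable in $L^2(\Omega_T)$ at $\bar u+w$.*
3. *As $\rho\searrow0$, the functions $\kappa_\rho$ converge in measure to some $\kappa\colon\Omega^*\to[0,\infty]$.*

*If they hold, then*
$$
G_3''(\bar u,w;v)=\mu q(v)+\mu\int_{\Omega^*}\kappa(x)\,\|v(x)\|^2\,dx\qquad\forall v\in C_{\bar u}. \tag{3.4}
$$

*Proof.* "1 ⇒ 2": This implication is classical [10]. The difference quotient of the proximal map in a direction $z$ minimizes $\Delta_\tau+\|\cdot-z\|_2^2$, and Mosco convergence implies strong convergence of these minimizers [1, Theorem 3.26].

"2 ⇒ 3": We use the direction $\chi_{\Omega^*}w$. For $x\in\Omega^*$, the value $f$ of the perturbed proximal point at $x$ minimizes
$$
\|f\|+\tfrac1{2\mu}\|f\|^2-(1+\tau)(p(x),f)\qquad\text{over }B_x .
$$
Since $\|(1+\tau)\lambda_0(x)\|>1$, the last assertion of Lemma 2.2 excludes $f=0$. We write $\|f\|=\mu\tau\vartheta_\tau(x)$. The optimality condition states that $(1+\tau)p(x)-(\mu^{-1}+\|f\|^{-1})f$ is normal to $B_x$ at $f$. This means $f=f_\rho$, where
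$$
\rho=\mu\tau\vartheta_\tau\,\frac{1+\tau}{1+\tau\vartheta_\tau},\qquad\text{and thus}\qquad\|\lambda_\rho\|=\frac{\|f\|}\rho=\frac{1+\tau\vartheta_\tau}{1+\tau}.
$$
From $\|\lambda_\rho\|\le1$ we get $\vartheta_\tau\le1$. Lemma 2.2 now gives
$$
\rho/\tau=\mu\vartheta_\tau+O(\tau),\qquad\psi_x'(\rho)/\tau=1-\vartheta_\tau+O(\tau). \tag{3.5}
$$
By assumption, $\vartheta_\tau$ converges in $L^2(\Omega^*)$ to some $\vartheta$. We set $\kappa:=(1-\vartheta)/(\mu\vartheta)\in[0,\infty]$.

Let $\tau_k\searrow0$. Along a subsequence, $\vartheta_{\sigma\tau_k}(x)\to\vartheta(x)$ for a.a. $x$ and all rational $\sigma>0$. Fix such an $x$ and consider the nonnegative, nondecreasing functions $\eta_k(s):=\psi_x'(\tau_ks)/\tau_k$. By (3.5) with $\tau=\sigma\tau_k$, their graphs contain points converging to $\sigma(\mu\vartheta(x),1-\vartheta(x))$ for each rational $\sigma>0$. Monotonicity implies $\eta_k(s)\to\kappa(x)s$ for all $s>0$. Therefore,
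$$
\kappa_{\tau_k}(x)=2\int_0^1\eta_k(s)\,ds\to\kappa(x),
$$
by dominated convergence if $\kappa(x)<\infty$ and by Fatou's lemma otherwise. Since $(\tau_k)$ was arbitrary, assertion 3 follows.

"3 ⇒ 1": Every sequence $\tau_k\searrow0$ has a subsequence along which $h_{\tau_k}(x,s)\to\kappa(x)s^2$ for a.a. $x$ and all rational $s\ge0$. By monotonicity, this extends to all $s\ge0$. For $M>0$, the monotone functions $\min\{h_{\tau_k}(x,s),Ms^2\}$ then converge locally uniformly in $s$ to the continuous function $\min\{\kappa(x),M\}s^2$.

Let $0\le c_k\rightharpoonup c$. By the above and Chebyshev's inequality,
$$
\min\{h_{\tau_k}(\cdot,c_k),Mc_k^2\}-\min\{\kappa,M\}c_k^2\to0\qquad\text{in measure}.
$$
For $\varepsilon>0$, let $A_k$ be the set on which this difference is at least $-\varepsilon$. Then $|\Omega^*\setminus A_k|\to0$ and $\chi_{A_k}c_k\rightharpoonup c$. Weak lower semicontinuity gives
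$$
\liminf_{k\to\infty}\int_{\Omega^*}h_{\tau_k}(x,c_k)\,dx\ge\int_{\Omega^*}\min\{\kappa,M\}c^2\,dx-\varepsilon|\Omega| .
$$
Hence $K(c)\ge\int_{\Omega^*}\kappa c^2\,dx$.

Conversely, suppose that this integral is finite, and let $\tau_k\searrow0$ be arbitrary. We have $h_{\tau_k}(\cdot,c)\to\kappa c^2$ in measure. Let $c_k:=c$ where $h_{\tau_k}(\cdot,c)\le\kappa c^2+1$, and $c_k:=0$ elsewhere. By dominated convergence, $c_k\to c$ in $L^2(\Omega^*)$ and $\int_{\Omega^*} h_{\tau_k}(x,c_k)\,dx\to\int_{\Omega^*}\kappa c^2\,dx$. Steps 2 and 3 in the proof of Theorem 3.6 now provide a strongly convergent recovery sequence. This proves assertion 1 and (3.4). ∎

Together with Lemmas 2.3 and 2.5, we obtain explicit formulas.

**Corollary 3.8.** *In both of the following cases, $G_3$ is strongly twice epi-differentiable at $\bar u$ for $w$, and (3.4) holds with the given $\kappa$.*

1. *The bounds are constant and $w(x,\cdot)\in L^3(0,T)$ for a.a. $x\in\Omega^*$. Here, $\kappa=0$.*
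2. *The bounds are independent of $x$ and satisfy Assumption 2.4 with $S=(0,T)$, and $w(x,\cdot)\in C([0,T])$ for a.a. $x\in\Omega^*$. Here, $\kappa(x)=\kappa[p(x,\cdot)]$.*

**Example 3.9.** Let $T=\mu=1$ and $\bar u=0$. We choose $w$ independent of $x$ with $\|w\|=1$, so that $w\in\partial G_3(0)$ and $\Omega^*=\Omega$ in both cases below.

(a) Let $-\alpha=\beta=1$ and $w(t)=a\,t^{-1/3}$ with $a=3^{-1/2}$. For small $\rho$, the substitution $t=(a\rho)^3s$ gives
$$
\kappa_\rho=a^3\int_0^1(s^{-1/3}-1)^2\,ds=a^3 .
$$
Thus $G_3''(0,w;v)=3^{-3/2}\|v\|_2^2$ on $C_0\neq\{0\}$, although $j_3''(0,w;\cdot)$ and $\delta_{U_{\rm ad}}''(0,0;\cdot)$ both vanish there. Since $w\in L^s(0,T)$ for all $s<3$, the exponent in Corollary 3.8 is sharp.

(b) Let $w\equiv1$ and $-\alpha=\beta=b(t):=t(2+\sin\log t)$. This function is increasing and Lipschitz. From $b(e^{2\pi}t)=e^{2\pi}b(t)$, we see that $\kappa_\rho$ is periodic in $\log\rho$ for $\rho\le1$. If it were equal to a constant $\kappa$, then (2.5) and Lemma 2.2 would give $\omega\equiv\kappa$ on $(0,1)$. This means $\int_0^tb^2=\kappa b(t)^3$ and hence $3\kappa b'(t)=1$ for small $t$, which is false. By Theorem 3.7, $G_3$ is not strongly twice epi-differentiable, and its proximal map is not directionally differentiable at $w$. Oscillation across scales is also the mechanism behind the nondifferentiable projection in [16].

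### 3.4 Quadratic growth of $G_3$

In this subsection, the bounds are bounded and satisfy $\alpha\le0\le\beta$. We fix $R>0$ such that $\|f\|\le R$ for all $f\in B_x$ and a.a. $x$.

**Theorem 3.10.** *The following assertions are equivalent.*

1. *$G_3$ satisfies (NDC) at $\bar u$ for $w$.*
2. *There is $\gamma>0$ with $\psi_x(\rho)-\psi_x(r(x))\ge\gamma(\rho-r(x))^2$ for a.a. $x$ and all $\rho\in[0,R]$.*
3. *There is $\gamma>0$ with $G_3(u)-G_3(\bar u)-\langle w,u-\bar u\rangle\ge\gamma\|u-\bar u\|_2^2$ for all $u\in X$.*

*Proof.* "1 ⇒ 2": We claim that, for some $k\in\mathbb N$,
$$
\hat g_x(f_\rho(x))\ge\tfrac1k\|f_\rho(x)-\bar u(x)\|^2\qquad\text{for a.a. }x\text{ and all rational }\rho\in(0,R].
$$
Otherwise, for each $k$ there are $\rho_k$ and a set $A_k\subset\Omega$ with $0<|A_k|\le1/k$ on which this inequality fails. Let
$$
z_k:=\chi_{A_k}(f_{\rho_k}-\bar u),\qquad\tau_k:=\|z_k\|_2\in(0,2R/\sqrt k\,],\qquad v_k:=z_k/\tau_k .
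$$
Then $v_k\rightharpoonup0$, and (3.3) gives $\Delta_{\tau_k}(v_k)\le2\mu/k$. This contradicts (NDC). Combining the claim with (2.4) and $g_x(\bar u(x))=\psi_x(r(x))$, we obtain
$$
\psi_x(\rho)-\psi_x(r)\ge\frac{(\|f_\rho\|-r)^2}k+\frac{(\rho-\|f_\rho\|)^2}{2R}\ge\frac{(\rho-r)^2}{k+2R}.
$$
By continuity, this holds for all $\rho\in[0,R]$.

"2 ⇒ 3": For $f\in B_x$, (2.3) gives $\hat g_x(f)\ge\gamma(\|f\|-r)^2$. This suffices on $\Omega^0$. On $\Omega^+$, the optimality condition $(e-p,f-\bar u)\ge0$ also gives $\hat g_x(f)\ge\|f\|-(e,f)$. Hence,
$$
\|f-\bar u(x)\|^2=(\|f\|-r)^2+2r\big(\|f\|-(e,f)\big)\le(\gamma^{-1}+2R)\,\hat g_x(f).
$$
It remains to integrate over $\Omega$.

"3 ⇒ 1": We have $\Delta_\tau(v)\ge2\gamma\|v\|_2^2$. ∎

**Theorem 3.11.** *Let the bounds be independent of $x$ and satisfy Assumption 2.4 with $S=(0,T)$. Let $w\in C(\overline{\Omega_T})$. Then the assertions of Theorem 3.10 hold if and only if*
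$$
w(x,\cdot)\not\equiv0\text{ on }Z\qquad\text{for every }x\in\bar\Omega\text{ with }\|\chi_{\{\zeta>0\}}w(x,\cdot)\|=\mu. \tag{3.6}
$$
*In this case, $\bar u\in C(\overline{\Omega_T})$.*

*Proof.* If (3.6) holds, then Lemma 2.6 with $P=\{p(x,\cdot)\mid x\in\bar\Omega\}$ gives assertion 2 of Theorem 3.10.

Conversely, assume this assertion and let $x_0\in\bar\Omega$. We choose points $x_n\to x_0$ at which it holds and such that $r(x_n)\to r_0$. Since $\psi_x(\rho)$ is jointly continuous,
$$
\psi_{x_0}(\rho)-\psi_{x_0}(r_0)\ge\gamma(\rho-r_0)^2\qquad\forall\rho\in[0,R]. \tag{3.7}
$$
If $\|\lambda_0(x_0)\|=1$, then $0$ minimizes $\psi_{x_0}$, so that $r_0=0$. Thus $\kappa_\rho(x_0)\ge2\gamma$, and Lemma 2.5 yields (3.6).

By (3.7), each $\psi_{x_0}$ has a unique minimizer on $[0,R]$, and this minimizer therefore depends continuously on $x_0$. Hence $r$ has a continuous representative. By Lemma 2.2, $\bar u$ is the pointwise projection of $r\,p$ onto $[\alpha,\beta]$, which is continuous. ∎

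In Sections 3.3 and 3.4, the roles of $\Omega$ and $(0,T)$ can be exchanged without changing the proofs. This gives the same results for
$$
j_5(u):=\|u\|_{L^1(0,T;L^2(\Omega))},
$$
with $S=\Omega$ in Assumption 2.4. We keep the symbol $q$ for the corresponding quadratic term.

## 4 Application to parabolic control with vanishing bounds

We minimize $J:=F+\mu j$ over $U_{\rm ad}$, where
$$
F(u)=\int_{\Omega_T}L(x,t,y_u)\,d(x,t)+\frac\nu2\|u\|_2^2,\qquad\nu\ge0,
$$
and $y_u$ solves
$$
\partial_ty+Ay+a(\cdot,y)=u\ \text{ in }\Omega_T,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_0 .
$$
The data satisfy [6, Assumptions 1–3], as in [3, Section 4]. We only use the following consequences, see [3, Lemmas 4.3 and 4.4, Theorem 4.6]. On every box with constant finite bounds, the expansion (2.1) holds with
$$
F'(\bar u)=\bar\varphi+\nu\bar u,\qquad F''(\bar u)v^2=\int_{\Omega_T}\big(L_{yy}(\cdot,y_{\bar u})-\bar\varphi\,a_{yy}(\cdot,y_{\bar u})\big)z_v^2\,d(x,t)+\nu\|v\|_2^2 .
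$$
Here, $\bar\varphi$ is the adjoint state and $z_v$ is the linearized state. The coefficient of $z_v^2$ is bounded, and $v\mapsto z_v$ is compact on $L^2(\Omega_T)$. Our feasible sets will be contained in such a box, so $F$ meets the requirements of Theorem 2.1.

We fix $\bar u\in U_{\rm ad}$ satisfying the first-order condition $-F'(\bar u)\in\partial(\mu j+\delta_{U_{\rm ad}})(\bar u)$, and we assume $\bar\varphi\in C(\overline{\Omega_T})$. We consider two configurations. In each, we define a curvature term $\Xi$ and a condition (N).

**(A) A bound which is switched on gradually.** Let $j=j_3$ and $|u(x,t)|\le\zeta(t)$, where $\zeta\in C^1([0,T])$, $\zeta(0)=0<\zeta'(0)$, and $\zeta>0$ on $(0,T]$. We set
$$
\Xi(v):=\frac1{3\mu^2\zeta'(0)}\int_{\{x\,\mid\,\bar u(x,\cdot)=0\}}|\bar\varphi(x,0)|^3\,\|v(x,\cdot)\|_{L^2(0,T)}^2\,dx .
$$
Condition (N) requires $\bar\varphi(x,0)\ne0$ whenever $x\in\bar\Omega$ and $\|\bar\varphi(x,\cdot)\|_{L^2(0,T)}=\mu$.

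**(B) A bound which tapers off in space.** Let $j=j_5$ and $|u(x,t)|\le\max\{\zeta(x),0\}$, where $\zeta\in C^1(\mathbb R^d)$, $\mathcal O:=\{\zeta>0\}\Subset\Omega$, and $\nabla\zeta\ne0$ on $\{\zeta=0\}=\partial\mathcal O$. We set
$$
\Xi(v):=\frac1{3\mu^2}\int_{\{t\,\mid\,\bar u(\cdot,t)=0\}}\Big(\int_{\partial\mathcal O}\frac{|\bar\varphi(\cdot,t)|^3}{|\nabla\zeta|}\,d\mathcal H^{d-1}\Big)\|v(\cdot,t)\|_{L^2(\Omega)}^2\,dt .
$$
Condition (N) requires $\bar\varphi(\cdot,t)\not\equiv0$ on $\partial\mathcal O$ whenever $t\in[0,T]$ and $\|\bar\varphi(\cdot,t)\|_{L^2(\mathcal O)}=\mu$.

**Theorem 4.1 (Second-Order Necessary Condition).** *If $\bar u$ is a local minimizer in $L^2(\Omega_T)$, then*
$$
F''(\bar u)v^2+\mu q(v)+\Xi(v)\ge0\qquad\forall v\in C_{\bar u}. \tag{4.1}
$$

*Proof.* Assumption 2.4 holds in both configurations. In (A), we extend $\zeta$ to $\mathbb R$ such that it is negative for $t<0$ and bounded away from zero for $t\ge T$. On the lines or time slices on which $\bar u$ vanishes, the subgradient $w=-F'(\bar u)$ equals the continuous function $-\bar\varphi$. By Corollary 3.8, the nonsmooth part is strongly twice epi-differentiable. By (3.4) and Lemma 3.5, its second subderivative equals $\mu q+\Xi$ on $C_{\bar u}$. Now apply Theorem 2.1. ∎

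**Theorem 4.2 (No-Gap Second-Order Condition).** *There exist $\gamma,\varepsilon>0$ with*
$$
J(u)\ge J(\bar u)+\gamma\|u-\bar u\|_2^2\qquad\forall u\in U_{\rm ad},\ \|u-\bar u\|_2\le\varepsilon, \tag{4.2}
$$
*if and only if (4.1) is strict for all $v\in C_{\bar u}\setminus\{0\}$ and, in case $\nu=0$, condition (N) holds.*

*Proof.* We use the previous proof and the second part of Theorem 2.1. For $\nu=0$, we have $w=-\bar\varphi\in C(\overline{\Omega_T})$, and Theorem 3.11 shows that (NDC) is equivalent to (N). ∎

If the threshold set is a null set, then $\Xi$ vanishes on the critical cone. Even then, the curvature of the bounds is what produces (4.2) for $\nu=0$: condition (N) says precisely that the density of $\Xi$ is positive at every threshold point.

**Corollary 4.3.** *Let $\nu=0$, let $F$ be convex, and let (N) hold. Then $\bar u$ is continuous, and the inequality in (4.2) holds on all of $U_{\rm ad}$. For $\sigma>0$, the minimizer $u_\sigma$ of $J+\frac\sigma2\|\cdot\|_2^2$ over $U_{\rm ad}$ satisfies*
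$$\|u_\sigma-\bar u\|_2\le\sigma\|\bar u\|_2/\gamma.$$

*Proof.* The first two claims follow from Theorems 3.10 and 3.11 and $F(u)\ge F(\bar u)+\langle\bar\varphi,u-\bar u\rangle$. Further,
$$
\gamma\|u_\sigma-\bar u\|_2^2\le J(u_\sigma)-J(\bar u)\le\tfrac\sigma2\big(\|\bar u\|_2^2-\|u_\sigma\|_2^2\big)\le\sigma\langle\bar u,\bar u-u_\sigma\rangle .
$$
The Cauchy–Schwarz inequality gives the estimate. ∎

For comparison, consider $j_3$ with constant bounds $\pm\beta$ and $\nu=0$. Then $Z=\emptyset$. By Theorem 3.11, (NDC) fails as soon as $\|\bar\varphi(x,\cdot)\|=\mu$ at a single point, and so does quadratic growth in $L^2$. Moreover, Lemma 2.2 gives $\|\bar u(x)\|\ge\mu\beta/\|\bar\varphi\|_{L^\infty}$ where $\|\bar\varphi(x,\cdot)\|>\mu$, and $\bar u(x)=0$ where $\|\bar\varphi(x,\cdot)\|<\mu$. The control therefore jumps between these two regions. Under (N), a linear ramp of the bounds on an arbitrarily short initial interval rules out both effects.

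The last example shows that $\Xi$ cannot be omitted from (4.1).

**Example 4.4.** We consider configuration (A) with $T=\mu=1$, $\zeta(t)=\varepsilon t$, and any $\nu\ge0$. Let $A$ be the negative Laplacian, $a=0$ and $y_0=0$. We choose $\xi\in C_c^\infty(\Omega)$ with $0\le\xi\le1$ such that $\{\xi=1\}$ is a ball. For $M>0$, we set
$$
\bar\varphi(x,t):=-\sqrt3\,\xi(x)(1-t),\qquad L(x,t,y):=(-\partial_t\bar\varphi+A\bar\varphi)(x,t)\,y-\tfrac M2y^2 .
$$
Then $\bar\varphi$ is the adjoint state of $\bar u=0$. Since $\|\bar\varphi(x,\cdot)\|=\xi(x)\le1$, the first-order condition holds, and so does (N). By Lemma 3.5,
$$
C_0=\{c(x)(1-t)\mid0\le c\in L^2(\Omega),\ c=0\text{ on }\{\xi<1\}\},
$$
independently of $\varepsilon$ and $M$. On this cone,
$$
q(v)=0,\qquad F''(0)v^2=\nu\|v\|_2^2-M\|z_v\|_2^2,\qquad\Xi(v)=\frac{\sqrt3}\varepsilon\|v\|_2^2 .
$$
We first choose $M$ so large that $F''(0)v_0^2<0$ for some $v_0\in C_0$. Then we choose $\varepsilon$ so small that (4.1) is strict on $C_0\setminus\{0\}$. By Theorem 4.2, $\bar u=0$ is a local minimizer with quadratic growth. Nevertheless,
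$$F''(0)v_0^2+\mu q(v_0)<0.$$
Thus, the necessary condition of [6, Theorem 4.3] and [3, Theorem 4.8], which is stated for constant bounds, does not extend to smooth bounds with $\alpha<0<\beta$ in $\Omega_T$.

For $j_2$ at $\bar u=0$, Theorem 3.3 determines the second subderivative up to one constant. We have not obtained a closed formula for this constant, or a criterion for twice epi-differentiability at this point, for general bounds.
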